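\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{How many fine iterations can coarse spaces save?\\ A tight bound for high-dimensional nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case benefit of coarsening the variable space in smooth nonconvex optimization, when all the work on the coarse levels is free. In each cycle a randomized method chooses $p$ affine subspaces of $\R^n$ of dimension $n_c$, and learns the objective and its full gradient at \emph{every} point of them. Let $L$ be the Lipschitz constant of the gradient, $\Delta$ the initial gap, $\kappa=L\Delta/\epsilon^2$ and $\eta=1-n_c/n$. For large $\kappa$, with $\eta\kappa\ge1$ and $n\ge C\kappa^2\log(np)$, we prove that $\Theta(\eta\kappa+\log\log\kappa)$ cycles are necessary and sufficient to find an $\epsilon$-stationary point. In this regime, knowing the objective completely on many half-dimensional subspaces per cycle improves on gradient descent by at most a constant factor. The lower bound hides a path in a publicly known tree, built so that no subspace comes close to more than a small fraction of the branches at any node.
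\end{abstract}

\section{Introduction}

We consider the search for a point with $\|\nabla f(x)\|\le\epsilon$ in the problem
\begin{equation}\label{pb}
\min_{x\in\R^n}f(x),
\end{equation}
where $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Gradient descent needs $O(\kappa)$ iterations, where $\kappa:=L\Delta/\epsilon^2$.

\textit{Multilevel methods} try to replace these expensive fine iterations by work on cheaper coarse problems. Marini, Porcelli and Riccietti \cite{mpr} propose a very flexible method of this kind, MU$^\ell$STREG. It may use any number of levels, its coarse spaces may be random and may change at every iteration, and its coarse models may be minimized by high order solvers. Their analysis concerns almost sure convergence. The expected reduction in the number of fine iterations is supported by experiments with subsampled functions, and the effectiveness of random hierarchies in the variable space is left as an open direction.

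We ask how large this reduction can be, in the worst case, for \emph{any} method that coarsens the variable space. To cover every coarse solver and every recursion depth, we give the method the exact restriction of $f$ to the coarse space, together with all the fine gradients on it. We count only the number of times that it chooses new coarse spaces, and we call each such time a \emph{cycle}.

If the coarse space is fixed in advance, it suffices to take $f$ constant along it. For random or adaptive spaces the usual lower bound arguments fail. They hide a few directions, and use the fact that a query point is almost orthogonal to those not yet discovered. But a random subspace of dimension $n/2$ makes an angle of about $45$ degrees with any hidden direction, and the method sees all of it. Moreover, if $f$ depends on at most $n_c$ linear forms, a single generic subspace of dimension $n_c$ exhibits all its values and gradients. We therefore use a different construction. All the directions are public, there are far more than $n$ of them, and the secret is which ones matter.

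\paragraph{Contributions}
Let $n_c$ be the coarse dimension, $\eta=1-n_c/n$, and $p$ the number of coarse spaces per cycle. Assume that $\kappa$ is large, $\eta\kappa\ge1$ and $n\ge C\kappa^2\log(np)$.
\begin{itemize}
\item Every randomized method needs $\Omega(\eta\kappa+\log\log\kappa)$ cycles (Theorem \ref{thm:main}). For $n_c\le n/2$ this is the complexity of gradient descent. The number $p$ may be exponential in $n/\kappa^2$.
\item The bound is attained with $p=1$ (Theorem \ref{thm:upper}). For small $\eta$, two levels, random subsets of the variables and global coarse solves suffice. Both terms are thus sharp, and further levels or further coarse spaces do not change the order.
\item If the method also holds a fixed approximation $\phi$ of $f$ on $\R^n$, with $\nabla(f-\phi)$ $\delta$-Lipschitz, the worst-case complexity is given by the same formula with $\delta$ in place of $L$ (Corollary \ref{cor}).
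\end{itemize}

\paragraph{Related work}

\textit{Multilevel and subspace methods.} First order coherent coarse models go back to Nash \cite{nash}. The recursive trust-region method of \cite{gst} has an $O(\epsilon^{-2})$ iteration bound, and \cite{calandra} treats high order models. Stochastic trust-region methods in random subspaces are analysed in \cite{dw}. These are upper bounds for particular algorithms, with the same power of $\epsilon$ as their one-level counterparts.

\textit{Lower bounds.} The closest results concern queries at points. Carmon, Duchi, Hinder and Sidford \cite{cdhs} prove the bound $\Omega(\kappa)$ for randomized methods that see all the derivatives at one point per iteration, in dimension of order $\kappa^2\log\kappa$. Zhou, Han, Takeda and Sugiyama \cite{zhou} allow polynomially many points per round. For first order queries, gradient descent has recently been shown to be optimal in every fixed dimension $n\ge7$ \cite{seven}; see also \cite{fixed}. First order queries at points are the case $n_c=0$ of our model. We obtain the same order, in a dimension of the same order as in \cite{cdhs}, when each point is replaced by a half-dimensional subspace. We know of no earlier lower bound for an oracle that reveals $f$ on freely chosen subspaces of proportional dimension.

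\textit{Borrowed techniques.} Our chain of products of two scalar functions is adapted from \cite{cdhs}, and the comparison with a run on truncated functions is standard, cf.\ \cite{dg,zhou}. Hiding a path in a narrow valley goes back to Vavasis \cite{vavasis}; see also \cite{bm}. The geometric tool is Gordon's theorem \cite{gordon}. The upper bound measures progress by a Moreau envelope, cf.\ \cite{dd}, and accumulates regularization terms as in \cite{az} and \cite{mpr}. The new ingredients are the tree of Lemma \ref{lem:tree} and the cut-off functions that confine the chain to it without creating spurious stationary points.

\paragraph{Organization of the paper}
Section \ref{sec:model} defines the class of methods and presents the algorithm. Section \ref{sec:theory} proves the two bounds. Section \ref{sec:function} adds an approximation in the function space, and section \ref{sec:concl} concludes.

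\section{Multilevel methods with free coarse levels}\label{sec:model}

Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are absolute and fixed. We set $d=n-n_c\ge1$, so that $\eta=d/n$.

\paragraph{Access to problem \eqref{pb}}
We describe a method by the information it receives.

\begin{definition}\label{def}
In each \emph{cycle}, a method selects $p$ affine subspaces of $\R^n$ of dimension at most $n_c$, and receives $f(x)$ and $\nabla f(x)\in\R^n$ for all $x$ in their union. After the last cycle it outputs any point of $\R^n$. All its choices are measurable functions of a random seed and of the previous answers.

We denote by $N^*$ the least number of cycles with which some method outputs a point with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$, for every $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$.
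\end{definition}

Rescaling $f$ and $x$ shows that $N^*$ depends on $L,\Delta,\epsilon$ only through $\kappa$.

\begin{example}\label{ex}\emph{Hierarchies in the variable space.}
Run MU$^\ell$STREG \cite{mpr} with exact fine estimates, and with coarse functions that are restrictions of $f$ to nested subspaces of dimension at most $n_c$. A fine-level iteration can be simulated by three cycles: one for the gradient, one for the largest coarse space and one for the trial point. The whole recursion uses only the answers of the first two.
\end{example}

\begin{example}\emph{Parallel subspace corrections.}
One cycle allows the global minimization of $f$ on $p$ possibly overlapping blocks of at most $n_c$ variables, in adaptively chosen bases, followed by any combination of the results.
\end{example}

\subsection{A two-level method}

We normalize $L=\epsilon=1$, so that $\Delta=\kappa$.

\paragraph{The coarse step}
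Let $F=f+q$, where $q$ is a known nonnegative quadratic with Hessian $\mu I$ and $0<\mu\le1$. Given $x$, draw a uniformly random set of $n_c$ coordinates, independently of the past, and let $V$ be the corresponding subspace. We denote by $\textsc{Coarse}(F,x)$ a global minimizer of $F$ on $x+V$, with ties broken lexicographically. It exists because $F$ is coercive, and it costs one cycle.

\paragraph{The parameters}
For $\eta\le10^{-4}$ and $i\ge0$ we set
\[
\sigma_i=\frac{2^{-2^i}}{64000\cdot8^i\,\eta},\qquad
\mu_i=\frac{4^{-i}}{200\,\sigma_i},\qquad
i_*=\min\{i:\sigma_i\le\tfrac1{72}\},\qquad
k_*=\Big\lceil\frac{10\kappa}{\sigma_0}\Big\rceil .
\]
Direct computation gives $1\le i_*\le\lceil\log_2\log_2(1/\eta)\rceil$ and
\begin{equation}\label{param}
\frac{2\eta\sigma_i}{\mu_i}=\frac{\sigma_{i+1}}{20\cdot2^i},\qquad
\sqrt{2\mu_i\sigma_i}=\frac{2^{-i}}{10},\qquad
8\eta\le\mu_0,\qquad 8\eta+\sum_{i<i_*}\mu_i\le1 .
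\end{equation}
The first phase of Algorithm \ref{alg} finds a point at which a regularized objective has optimality gap at most $\sigma_0$. The second reduces the gap at a doubly exponential rate.

\begin{algorithm}[h]
\caption{Two-level method with random coarse spaces}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Method choice:} If $\eta>10^{-4}$, run $\lfloor2\kappa\rfloor+1$ iterations of gradient descent from $0$ with unit step size, and return the iterate with the smallest gradient.
\State \textbf{Descent:} Set $x_0=0$ and $x_{k+1}=\textsc{Coarse}(f+2\eta\|\cdot-x_k\|^2,\,x_k)$ for $0\le k<k_*$.
\State \textbf{Selection:} Draw $k$ uniformly in $\{0,\dots,k_*-1\}$. Set $z_0=x_k$ and $F_0=f+4\eta\|\cdot-z_0\|^2$.
\State \textbf{Refinement:} For $0\le i<i_*$, set $F_{i+1}=F_i+\frac{\mu_i}2\|\cdot-z_i\|^2$ and $z_{i+1}=\textsc{Coarse}(F_{i+1},z_i)$. Return $z_{i_*}$.
\end{algorithmic}
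\end{algorithm}

\section{Complexity theory}\label{sec:theory}

\subsection{The upper bound}

The first lemma compares a coarse step with an arbitrary point of the fine space.

\begin{lemma}\label{lem:step}
The point $x^+=\textsc{Coarse}(F,x)$ satisfies $F(x^+)\le F(x)$ and, for every fixed $y\in\R^n$,
\begin{equation}\label{step}
\E F(x^+)\le F(y)-\eta\ip{\nabla F(y)}{y-x}+\eta\|y-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projector onto $V^\perp$. Both $x$ and $y-Q(y-x)$ belong to $x+V$. As $\nabla F$ is $2$-Lipschitz,
\[
F(x^+)\le F(y)-\ip{\nabla F(y)}{Q(y-x)}+\|Q(y-x)\|^2 .
\]
We conclude with $Q^2=Q$ and $\E Q=\eta I$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $0\le n_c<n$ and $\kappa>0$, Algorithm \ref{alg} returns a point with $\|\nabla f(x)\|\le1$ with probability at least $4/5$. It uses at most $C(\eta\kappa+\log\log(16/\eta))$ cycles, with $p=1$.
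\end{theorem}

\begin{proof}
A gradient step decreases $f$ by at least $\|\nabla f\|^2/2$, which settles the case $\eta>10^{-4}$. Otherwise there are $k_*+i_*$ cycles, which is within the stated bound.

Let $M(x)=\min_y\{f(y)+4\eta\|y-x\|^2\}\le f(x)$, and let $y$ attain $M(x_k)$. The function $F=f+2\eta\|\cdot-x_k\|^2$ has $\nabla F(y)=-4\eta(y-x_k)$. By \eqref{step},
\[
\E[f(x_{k+1})\mid x_k]\le f(y)+(2\eta+4\eta^2+\eta)\|y-x_k\|^2\le M(x_k).
\]
Summing over $k$ gives $\E[f(z_0)-M(z_0)]\le\kappa/k_*\le\sigma_0/10$. By Markov's inequality, the property
\begin{equation}\label{gap}
F_i(z_i)-\min F_i\le\sigma_i
\end{equation}
holds for $i=0$ with probability at least $9/10$.

Suppose that \eqref{gap} holds for some $i<i_*$. The definition of $F_{i+1}$ gives
\begin{equation}\label{near}
F_{i+1}(y)\le F_i(z_i)\quad\Longrightarrow\quad\|y-z_i\|^2\le2\sigma_i/\mu_i .
\end{equation}
We apply \eqref{step} and \eqref{near} to a minimizer $y$ of $F_{i+1}$. The conditional expectation of $F_{i+1}(z_{i+1})-\min F_{i+1}$ is then at most $2\eta\sigma_i/\mu_i$. By \eqref{param}, property \eqref{gap} fails for $i+1$ with conditional probability at most $2^{-i}/20$. It therefore holds for all $i\le i_*$ with probability at least $4/5$.

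On this event let $z=z_{i_*}$. Since $\nabla F_{i_*}$ is $2$-Lipschitz, $\|\nabla F_{i_*}(z)\|^2\le4\sigma_{i_*}\le1/4$. The values $F_i(z_i)$ are nonincreasing, and $F_{i+1}\le F_{i_*}$ for $i<i_*$. Hence \eqref{near} applies to $y=z$, and $\mu_i\|z-z_i\|\le2^{-i}/10$. Finally,
\[
\|\nabla f(z)\|\le\tfrac12+8\eta\|z-z_0\|+\sum_{i<i_*}\mu_i\|z-z_i\|\le\tfrac12+\tfrac1{10}+\tfrac2{10}<1 .\qedhere
\]
\end{proof}

\subsection{A tree that avoids every coarse space}

We start the lower bound by recalling two classical estimates \cite{gordon,ds}.

\begin{lemma}\label{lem:gordon}
Let $\Gamma$ be an $r\times m$ matrix with independent standard normal entries, and let $Y$ be a nonempty compact subset of the unit sphere of $\R^m$. Let $\omega(Y)=\E\max_{y\in Y}\ip gy$, with $g$ standard normal. For $s>0$, each of the events
\[
\min_{y\in Y}\|\Gamma y\|\le\sqrt{r-1}-\omega(Y)-s,\qquad\qquad\|\Gamma\|\ge\sqrt m+\sqrt r+s
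\]
has probability at most $e^{-s^2/2}$.
\end{lemma}

From now on $n\ge2$ and
\[
A=1296/\eta,\qquad B=pn^4 .
\]
Consider the rooted tree of depth $T\ge1$ in which every inner node has $B$ children. Each node $v$ other than the root will carry a unit vector $u_v\in\R^n$, orthogonal to the vectors of its ancestors. We denote by $S_v$ the span of $u_v$ and of these vectors, with $S_{\rm root}=\{0\}$. We denote by $\Pi_v$ the orthogonal projector onto $S_{v^-}^\perp$, where $v^-$ is the parent of $v$.

Given $a>0$ and $R\ge a\sqrt T$, we attach to $v$ a compact convex set and a closed \emph{zone}:
\begin{align*}
\K_v&=\conv\bigcup_{w}\{x\in S_w:\|x\|\le R\},\\
Z_v&=\big\{x:\ \|\Pi_vx\|\ge a,\ \ A\dist(x,\K_v)^2\le2\|\Pi_vx\|^2\big\}.
\end{align*}
The union is over the leaves $w$ of the subtree rooted at $v$. The sets $\K_v$ contain $0$ and decrease along each branch.

The next lemma provides a single tree that works against all subspaces, including those chosen with full knowledge of the tree.

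\begin{lemma}\label{lem:tree}
There is $C_0\ge100$ such that, if $d\ge C_0(R/a)^2T\log B$, the vectors can be chosen with the following properties.
\begin{enumerate}
\item[(i)] For every leaf $w$ and every node $v$ off the path to $w$, $\|\proj_{S_w}u_v\|\le1/(2\sqrt T)$.
\item[(ii)] For every inner node, an affine subspace of dimension at most $n_c$ meets the zones of at most $n^3$ of its children.
\end{enumerate}
\end{lemma}

\begin{proof}
Going down the tree, draw each $u_v$ uniformly on the unit sphere of $S_{v^-}^\perp$, independently given the higher levels. Given the vectors on the path to a node, the subtrees of its children are independent. Their law is invariant under the orthogonal maps that fix those vectors. Note that the hypothesis implies $n\ge d\ge C_0T^2\log B$.

(i) Condition on the vectors on the path to $w$. Then $u_v$ is uniform on the unit sphere of $S_{v'}^\perp$, where $v'$ is the last common ancestor of $v$ and $w$. This space has dimension at least $n/2$. The $1$-Lipschitz function $\|\proj_{S_w}u_v\|$ thus has mean at most $\sqrt{2T/n}\le1/(4\sqrt T)$. By concentration on the sphere \cite[Theorem 5.1.4]{versh}, it exceeds $1/(2\sqrt T)$ with probability at most $2e^{-cn/T}$. There are at most $2B^{2T}$ pairs $(v,w)$, so (i) fails with probability less than $1/2$ if $C_0$ is large.

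(ii) Fix an inner node and condition on the vectors on its path. Its children $v$ share the same projector $\Pi=\Pi_v$, whose range $E$ has dimension $m\ge n-T+1$. Put
\[
Y_v=\{z/\|z\|:\ z\in\Pi\K_v,\ \|z\|\ge a/2\},\qquad r=\lceil d/2\rceil,\qquad\theta=\sqrt{2/A}\le\tfrac12 .
\]

\emph{Reduction to finitely many projectors.} By the volume bound, the orthogonal projectors of $E$ of rank $r$ have a $\theta$-net $\mathcal N$ in the spectral norm, made of such projectors, with
\[
|\mathcal N|\le(1+2/\theta)^{n^2}\le(52\sqrt n)^{n^2}.
\]
Let $\mathcal A$ be an affine subspace of dimension at most $n_c$. The span of $\Pi\mathcal A$ has codimension at least $m-n_c-1\ge d-T\ge r$ in $E$. Hence some orthogonal projector $Q$ of $E$ of rank $r$ vanishes on $\Pi\mathcal A$. Choose $Q'\in\mathcal N$ with $\|Q-Q'\|\le\theta$.

Suppose that $x\in\mathcal A\cap Z_v$, and let $z=\Pi\proj_{\K_v}x$. Then $\|z-\Pi x\|\le\theta\|\Pi x\|$. It follows that $\|z\|\ge\|\Pi x\|/2\ge a/2$ and $\|Qz\|=\|Q(z-\Pi x)\|\le2\theta\|z\|$. Therefore
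\begin{equation}\label{bad}
\min_{y\in Y_v}\|Q'y\|\le3\theta=\sqrt{\eta/72}.
\end{equation}
It suffices to show that no $Q'\in\mathcal N$ satisfies \eqref{bad} for $n^3$ children.

\emph{One projector and one child.} We have $Y_v\subset(2/a)\Pi\K_v$. The set $\Pi\K_v$ is the convex hull of at most $B^T$ centred balls of radius $R$ and dimension at most $T$. The norm of the projection of $g$ on the span of one such ball is $1$-Lipschitz in $g$ and has mean at most $\sqrt T$. The maximal inequality for sub-Gaussian variables gives, for every realization of the subtree,
\[
\omega(Y_v)\le\frac{2R}a\big(\sqrt T+\sqrt{2T\log B}\big)\le\frac{\sqrt r}8 ,
\]
if $C_0$ is large. Apply Lemma \ref{lem:gordon} in $E$ with $s=\sqrt r/4$. Except with probability $2e^{-r/32}$, we have $\min_{Y_v}\|\Gamma y\|>\sqrt r/2$ and $\|\Gamma\|<3\sqrt n$. The projector $P$ onto the row space of $\Gamma$ satisfies $\|\Gamma y\|\le\|\Gamma\|\|Py\|$, so in that case
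\[
\min_{y\in Y_v}\|Py\|>\sqrt{r/(36n)}\ge\sqrt{\eta/72}.
\]
Now $P$ is a uniformly random projector of rank $r$, and the law of $Y_v$ is orthogonally invariant. Thus, for fixed $Q'$, the event \eqref{bad} has probability at most $2e^{-r/32}\le1/(eB)$.

\emph{Union bound.} By independence, \eqref{bad} holds for $n^3$ children with probability at most $B^{n^3}(eB)^{-n^3}=e^{-n^3}$. There are at most $B^T\le e^n$ inner nodes. Hence (ii) fails with probability at most $e^n(52\sqrt n)^{n^2}e^{-n^3}<1/2$.
\end{proof}

\subsection{The hard functions}

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let
\[
\Phi(s)=4\int_{-\infty}^s\Psi(\tau+3)\big(1-\Psi(\tau-1)\big)\,d\tau .
\]
Then $0\le\Phi\le20$, $\Phi'\ge0$, and $\Phi'=4$ on $[-1,2]$. The first two derivatives of $\Psi$ and $\Phi$ are bounded. We take step lengths $a_1,\dots,a_T$ such that
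\begin{equation}\label{lengths}
\sqrt A\le a_t\le A\quad(1\le t\le T),\qquad a_{t+1}\le a_t^2/A\quad(1\le t<T).
\end{equation}
In particular they are nonincreasing.

Let $w$ be a leaf and $v_1,\dots,v_T=w$ its path. We write $u_t=u_{v_t}$ and $\xi_t=\ip{u_t}x$. The \emph{links} of the chain are
\[
\psi_0(x)=a_1\Phi(\xi_1/a_1),\qquad
\psi_t(x)=a_{t+1}\Psi(\xi_t/a_t)\Phi(\xi_{t+1}/a_{t+1})\quad(1\le t<T).
\]
Each link depends on at most two consecutive coordinates $\xi_t$. Its first and second derivatives are bounded by an absolute constant, since $1\le a_{t+1}\le a_t$. As the $u_t$ are orthonormal, there is $C_1\ge1$ such that, for all $x$ and $h$,
\begin{equation}\label{links}
\sum_t\ip{\nabla\psi_t(x)}h^2\le C_1^2\|h\|^2,\qquad\sum_t|h^T\nabla^2\psi_t(x)h|\le C_1\|h\|^2 .
\end{equation}
We set $a=a_T$ and $R=2C_1A\sqrt T$. We assume that the hypothesis of Lemma \ref{lem:tree} holds, and fix a tree given by that lemma.

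The links are confined to the zones by the \emph{gates} $G_0=1$ and, for $1\le t<T$,
\[
G_t=1-\Psi(\rho_t),\qquad\rho_t=\frac{AD_t}{W_t},\qquad D_t(x)=\dist(x,\K_{v_t})^2,\qquad W_t(x)=\|\Pi_{v_t}x\|^2 .
\]
We call such an index $t$ \emph{active} at $x$ if $\xi_t>a_t$. If $t$ is not active, $\psi_t$ and its derivatives vanish at $x$, and we set $G_t\psi_t=0$. As $W_t\ge\xi_t^2$, the product $G_t\psi_t$ has a locally Lipschitz gradient on $\R^n$. By construction,
\begin{equation}\label{support}
G_t\psi_t=0\quad\text{on the open set }\R^n\setminus Z_{v_t}\qquad(1\le t<T).
\end{equation}

The last ingredient penalizes the wrong branches without depending on $w$:
\[
H(x)=\max_{z\in\mathcal P}\Big\{\ip zx-\frac{\|z\|^2}2\Big\},\qquad
\mathcal P=\{z:|\ip z{u_v}|\le1\text{ for all }v\}.
\]
This function is convex and nonnegative, $H(0)=0$, and $\nabla H=\proj_{\mathcal P}$ is $1$-Lipschitz. We define
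\begin{equation}\label{hard}
f_w(x)=\frac{\|x\|^2}{2A}+H(x)-\sum_{t=0}^{T-1}G_t(x)\psi_t(x).
\end{equation}

Many gates may vary at the same point. The next lemma shows that their total curvature is nevertheless bounded independently of $T$ and $\eta$.

\begin{lemma}\label{lem:smooth}
The gradient of $f_w$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $f_w(0)-\inf f_w\le20\sum_ta_t$.
\end{lemma}

\begin{proof}
The second claim follows from $f_w(0)\le0$ and $0\le G_t\psi_t\le20a_{t+1}$. Since $\nabla f_w$ is locally Lipschitz, for the first it suffices to bound the Hessian almost everywhere. Take a point $x$ where all the $\nabla D_t$ are differentiable. Let $J$ be the set of active indices with $1<\rho_t<2$. Derivatives of $G_t$ contribute to the Hessian only for $t\in J$.

We have $\|\nabla D_t\|=2\sqrt{D_t}$ and $\|\nabla W_t\|=2\sqrt{W_t}$, and both functions have Hessians of norm at most $2$. For $t\in J$, differentiating $\rho_tW_t=AD_t$ once and twice gives $\|\nabla\rho_t\|\le C\sqrt{A/W_t}$ and $\|\nabla^2\rho_t\|\le CA/W_t$. The same bounds then hold for $G_t$. By \eqref{lengths}, both $A$ and $Aa_{t+1}$ are at most $a_t^2$, so
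\begin{equation}\label{gate}
\|\nabla G_t\|^2+\psi_t\|\nabla^2G_t\|\le Ca_t^2/W_t\qquad(t\in J).
\end{equation}

If $J\ne\emptyset$, let $s=\min J$. The sets $\K_{v_t}$ decrease, so $2W_t>AD_t\ge AD_s>W_s$ for $t\in J$. The vectors $u_t$ with $t\ge s$ lie in the range of $\Pi_{v_s}$. Hence
\[
\sum_{t\in J}\frac{a_t^2}{W_t}\le\frac2{W_s}\sum_{t\ge s}\xi_t^2\le2 .
\]
For a unit vector $h$, the product rule and the Cauchy--Schwarz inequality now give, with \eqref{links} and \eqref{gate},
\[
\Big|h^T\nabla^2\Big(\sum_tG_t\psi_t\Big)h\Big|
\le C_1+2C_1\Big(\sum_{t\in J}\|\nabla G_t\|^2\Big)^{1/2}+\sum_{t\in J}\psi_t\|\nabla^2G_t\|\le C .
\]
The other two terms of \eqref{hard} have $1$-Lipschitz gradients.
\end{proof}

We now show that all the approximate stationary points are at the end of the path.

\begin{lemma}\label{lem:stat}
If $\|\nabla f_w(x)\|\le1/4$, then $x\in Z_w$.
\end{lemma}

\begin{proof}
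We begin with a monotonicity property of the gates. Suppose that $x=y+h$, where $y\in\K_{v_t}$ and $\ip{\Pi_{v_t}y}{\Pi_{v_t}h}=0$ for all $t$. Let $t$ be active and $\hat x=\proj_{\K_{v_t}}x$. Since $\ip{x-\hat x}{\hat x-y}\ge0$, we have
\[
\ip{\nabla D_t}h=2\ip{x-\hat x}{x-y}\ge2D_t,\qquad\ip{\nabla W_t}h=2\|\Pi_{v_t}h\|^2\le2W_t .
\]
Thus $W_t\ip{\nabla\rho_t}h\ge2AD_t-2\rho_tW_t=0$, and $\ip{\nabla G_t}h\le0$. As the links are nonnegative,
\begin{equation}\label{mono}
\frac{\|h\|}4\ge\ip{\nabla f_w(x)}h\ge\frac{\ip xh}A+\ip{\nabla H(x)}h-\sum_t|\ip{\nabla\psi_t(x)}h| .
\end{equation}

\emph{Step 1: $x$ is bounded.} Take $y=0$ and $h=x$. By convexity, $\ip{\nabla H(x)}x\ge H(x)\ge0$. Then \eqref{mono} and \eqref{links} give $\|x\|/4\ge\|x\|^2/A-C_1\sqrt T\|x\|$, so $\|x\|\le R$.

\emph{Step 2: all the active gates equal one.} Take $y=\proj_{S_w}x$ and $h=x-y$. By Step 1, $y$ lies in every $\K_{v_t}$. Also $\Pi_{v_t}y\in S_w$ and $\Pi_{v_t}h=h\perp S_w$, so \eqref{mono} applies. The links are constant along $h$, and $\ip xh\ge0$. Therefore
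\begin{equation}\label{Hup}
\|h\|/4\ge\ip{\nabla H(x)}h\ge H(x)-H(y).
\end{equation}
Let $z=\sum_t\max\{-1,\min\{1,\xi_t\}\}\,u_t$. This is the projection of $y$ on the set defined by the constraints of $\mathcal P$ that belong to the path. We have $z\in S_w$ and $\|z\|\le\sqrt T$, so Lemma \ref{lem:tree}(i) gives $|\ip z{u_v}|\le1/2$ for all $v$ off the path. Hence $z\in\mathcal P$ and $z=\nabla H(y)$.

If $h\neq0$, the point $z+h/(2\|h\|)$ is also in $\mathcal P$. Using it in the definition of $H(x)$ gives
\[
H(x)\ge H(y)+\|h\|/2-1/8 .
\]
With \eqref{Hup} we obtain $\|h\|\le1/2$. For active $t$ it follows that $\rho_t\le A/(4a_t^2)<1$, so $G_t=1$ near $x$.

\emph{Step 3: the chain is complete.} Suppose that $\xi_t\le2a_t$ for some $1\le t\le T$, and take the first such $t$. The derivative of $\psi_{t-1}$ along $u_t$ is then $\Phi'(\xi_t/a_t)$, and those of the other links are nonnegative. By Step 2,
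\[
\ip{\nabla f_w(x)}{u_t}\le\xi_t/A+\ip{\nabla H(x)}{u_t}-\Phi'(\xi_t/a_t).
\]
If $\xi_t\ge-1$, the right-hand side is at most $2+1-4=-1$. If $\xi_t<-1$, it is at most $\ip{\nabla H(x)}{u_t}\le\ip z{u_t}+\|h\|\le-1/2$. Both cases contradict the hypothesis.

Thus $\|\Pi_wx\|\ge\xi_T>2a_T$, while $A\dist(x,\K_w)^2\le A/4\le a_T^2$. This shows that $x\in Z_w$.
\end{proof}

\subsection{The lower bound}

The next lemma expresses that, with high probability, a cycle reveals at most one new node of the path.

\begin{lemma}\label{lem:info}
There is $C_2\ge1$ with the following property. If $a_1,\dots,a_T$ satisfy \eqref{lengths} and
\begin{equation}\label{cond}
C_2\sum_{t=1}^Ta_t\le\kappa,\qquad d\ge C_2\Big(\frac{AT}{a_T}\Big)^2\log(np),
\end{equation}
then $N^*\ge T$.
\end{lemma}

\begin{proof}
Take $C_2=\max\{320L_0,16C_0C_1^2\}$. Since $\log B\le4\log(np)$, the hypothesis of Lemma \ref{lem:tree} holds. We normalize $L=L_0$ and $\epsilon=1/4$, so that $\Delta=\kappa/(16L_0)$. By Lemma \ref{lem:smooth}, all the $f_w$ are admissible.

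Consider a method with $T-1$ cycles. We regard its output as a subspace of dimension zero, selected in cycle $T$. Draw the leaf $w$ uniformly and independently of the seed. Let $f^{(j)}$ be the function \eqref{hard} with the sum restricted to $t<j$. It depends on $w$ only through $v_j$.

In an auxiliary run, we answer cycle $j$ with $f^{(j)}$; the rules of the method are extended arbitrarily to inconsistent answers. The subspaces of cycle $j$ then depend only on the seed and on $v_{j-1}$, where $v_0$ is the root. Let $j\le t\le T$. Given the seed and $v_{t-1}$, these subspaces are fixed, and $v_t$ is uniform among $B$ children. By Lemma \ref{lem:tree}(ii),
\[
\Prob\big(\text{a subspace of cycle $j$ meets }Z_{v_t}\big)\le pn^3/B=1/n .
\]
With probability at least $1-T^2/n>1/2$, none of these events occurs.

In that case \eqref{support} shows that $f_w=f^{(j)}$ in a neighbourhood of the subspaces of cycle $j$, for every $j$. By induction on $j$, the true run on $f_w$ coincides with the auxiliary one. Its output is outside $Z_w$, so it is not $1/4$-stationary by Lemma \ref{lem:stat}. Averaging over $w$, there is a leaf for which the method succeeds with probability less than $1/2$.
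\end{proof}

Two choices of the step lengths now give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\kappa_0>0$ such that the following holds. Let $\kappa=L\Delta/\epsilon^2\ge\kappa_0$, $p\ge1$, $n\ge2$ and $\eta=1-n_c/n$. If $\eta\kappa\ge1$ and $n\ge C\kappa^2\log(np)$, then
\[
c\,(\eta\kappa+\log\log\kappa)\le N^*\le C\,(\eta\kappa+\log\log\kappa).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $1/\eta\le\kappa$. For the lower bound we take $C\ge1296C_2$, so that $d\ge1296C_2\eta\kappa^2\log(np)$.

\emph{Equal lengths.} Let $a_t=A$ and $T=\lfloor\kappa/(C_2A)\rfloor$. If $T\ge1$, conditions \eqref{lengths} and \eqref{cond} hold, because $T^2\le\eta\kappa^2$. In all cases,
\begin{equation}\label{lb1}
N^*\ge\frac{\eta\kappa}{1296C_2}-1 .
\end{equation}

\emph{Decreasing lengths.} Let $\gamma=1/(2592C_2)$ and $a_t=A\gamma^{2^{t-1}}$. Let $T$ be the number of indices $t\ge1$ with $a_t\ge A^{3/4}$, so that $T\ge\log_2\log A-C$. Suppose that $T\ge1$. Then \eqref{lengths} holds, and
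\[
C_2\sum_ta_t\le2C_2\gamma A=1/\eta\le\kappa .
\]
Moreover $T\le2^{2^{T-1}}\le A/a_T\le A^{1/4}$, whence $(AT/a_T)^2\le A\le1296\eta\kappa^2$. Thus \eqref{cond} holds. In all cases,
\begin{equation}\label{lb2}
N^*\ge\log_2\log A-C .
\end{equation}

Finally, $\log\kappa\le\log(\eta\kappa)+\log A\le\eta\kappa\log A$, so $\log\log\kappa\le\eta\kappa+\log\log A$. Together, \eqref{lb1} and \eqref{lb2} give $N^*\ge c(\eta\kappa+\log\log\kappa)-C$. The additive constant is absorbed when $\kappa_0$ is large.
\end{proof}

In particular, if $n_c\le n/2$ and the assumptions of the theorem hold, the methods of Example \ref{ex} need $\Omega(L\Delta/\epsilon^2)$ fine-level iterations in the worst case. This is true for any number of levels, any rule for choosing the coarse spaces and any coarse solver.

\section{Adding a hierarchy in the function space}\label{sec:function}

The framework of \cite{mpr} also allows cheap, inaccurate approximations of $f$ on the whole space. We consider one fixed approximation $\phi\in C^1(\R^n)$, known to the method at no cost. We measure its quality by the Lipschitz constant of $\nabla(f-\phi)$, as is common in distributed optimization, cf.\ \cite{dane}. The savings due to the two hierarchies then multiply in the linear term.

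\begin{corollary}\label{cor}
In Definition \ref{def}, give the method $\phi$, and replace the Lipschitz condition on $\nabla f$ by the condition that $\nabla(f-\phi)$ is $\delta$-Lipschitz. Then Theorem \ref{thm:main} holds with $\kappa=\delta\Delta/\epsilon^2$ for the worst case over the pairs $(f,\phi)$.
\end{corollary}

\begin{proof}
The lower bound is the case $\phi=0$. For the upper bound we normalize $\delta=\epsilon=1$ and write $\tilde f=f-\phi$. The proof of Theorem \ref{thm:upper} used the smoothness of $f$ in Lemma \ref{lem:step}, in the bound on $\nabla F_{i_*}$ and for gradient descent. We replace each of these uses.

For the coarse step, put $y'=y-Q(y-x)\in x+V$, and let $x^+$ minimize on $\R^n$ the model
\[
m(y)=\phi(y)+q(y)+\tilde f(y')+\ip{\nabla\tilde f(y')}{y-y'}+\tfrac12\|y-y'\|^2 .
\]
This model is known after one cycle, and $F(y)\le m(y)\le F(y)+\|Q(y-x)\|^2$. Hence $F(x^+)\le F(x)$ and $\E F(x^+)\le F(y)+\eta\|y-x\|^2$. This implies \eqref{step} when $\ip{\nabla F(y)}{y-x}\le0$, which is the case in both its applications.

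For the other two uses, let $\bar x$ minimize the first order coherent model
\[
\phi(y)+q(y)+\tilde f(x)+\ip{\nabla\tilde f(x)}{y-x}+\|y-x\|^2 .
\]
This model equals $F(x)$ at $x$, and is at least $F(y)+\frac12\|y-x\|^2$ everywhere. Its optimality condition gives $\|\nabla F(\bar x)\|\le3\|\bar x-x\|$, so
\[
\|\nabla F(\bar x)\|^2\le9\|\bar x-x\|^2\le18\big(F(x)-F(\bar x)\big).
\]
If $\eta\le10^{-4}$, we take one such step from $z_{i_*}$ with $F=F_{i_*}$. When \eqref{gap} holds for all $i\le i_*$, it yields a point $z$ with $\|\nabla F_{i_*}(z)\|^2\le18\sigma_{i_*}\le1/4$ and $F_{i_*}(z)\le F_{i_*}(z_{i_*})$. The end of the proof of Theorem \ref{thm:upper} applies to this $z$. If $\eta>10^{-4}$, we take $\lceil18\kappa\rceil$ such steps with $q=0$, and return the end point of the shortest one.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to absolute constants, how many cycles a multilevel method needs when it sees the objective on whole coarse spaces, for $\eta\kappa\ge1$ and in high dimension. The worst-case gain over gradient descent is of order $n/(n-n_c)$, until a floor of order $\log\log\kappa$ is reached. With the usual coarsening ratios the gain is bounded. A better worst-case guarantee for the variable-space hierarchies of \cite{mpr} must therefore rest on further structure, such as the approximation properties that make multigrid effective for elliptic problems.

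The upper bound counts information only, since it solves nonconvex coarse problems globally. The lower bound does not cover subsampled approximations that are redrawn on all of $\R^n$ at every iteration. We also do not know whether the requirement $n\ge C\kappa^2\log(np)$ can be substantially weakened when $n_c=n/2$.

\end{document}
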